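\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\one}{{\bf 1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Ambiguity Attitudes that Preserve Pure Equilibria under Strategic Complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supermodular games have pure equilibria under any single prior on the state of the world. We determine the ambiguity attitudes under which this remains true when payoffs are jointly supermodular in actions and finite-valued external factors. An attitude is any monotone certainty equivalent on finite-valued utility acts. An atomless benchmark probability specifies which factors are independent. Consider all two-by-two games with any two independent factors, played against an opponent who faces no uncertainty. An attitude guarantees pure equilibria in all of them if and only if it is a weighted average of an expectation under a finitely additive prior and optimistic entropic evaluations under the benchmark. These attitudes also guarantee extremal pure equilibria with any finite number of players and affiliated factors. The classification is stable: if all the two-by-two games have pure $\epsilon$-equilibria, the attitude is uniformly within $126\epsilon$ of this family. Expected utility is the family's only ambiguity-averse member. With one factor in place of two, the answer is the larger class of translation-invariant submodular attitudes. We also give conditions for monotone equilibria under incomplete information.
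\end{abstract}

\section{Introduction}

\subsection{Motivation}

Strategic complementarities deliver pure equilibria, extremal equilibria, and comparative statics without any concavity. Under expected utility, uncertainty about external factors does no harm, because an average of supermodular functions is supermodular. It is natural to ask how much of this survives ambiguity.

Yang \cite{Y} took up the question in a framework with general ambiguity attitudes. He called a player an {\em alarmist} when the player uses the worst prior in a set, and {\em enterprising} when the player uses the best. For enterprising players he obtained monotone pure equilibria in two special scenarios. His prior sets are sublattices in the stochastic order, his payoffs increase in the factors, and there is no ambiguity about opponents' types. Under these conditions a largest prior, when there is one, is optimal whatever the actions are. This leaves open the case in which a player's effective beliefs respond to what is played.

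In that case optimism is not enough. Let $\xi_1,\xi_2$ be independent fair signs under a benchmark probability $P$. Two players choose $a,b\in\{0,1\}$. Player 2 wants to match player 1. Player 1 receives
\begin{equation}\label{example}
a\xi_1+b\xi_2-a/2
\end{equation}
and uses the best prior $p$ with $p\leq 2P$. The payoff is supermodular in all variables and increasing in the factors. Player 1's evaluations at $(a,b)=(0,0),(1,0),(0,1),(1,1)$ are $0,\frac12,1,\frac12$. Thus he wants to mismatch, and there is no pure equilibrium.

We identify all attitudes that are immune to such failures.

\subsection{Main Contributions}

For a bounded random utility $X$, write
\begin{equation}\label{K}
K_\theta(X)=\frac1\theta\log\int e^{\theta X}\,dP .
\end{equation}
By continuity, $K_0$ is the mean, and $K_\infty$ and $K_{-\infty}$ are the essential supremum and infimum. For $\theta>0$, this is the optimistic version of the multiplier criterion of Hansen and Sargent \cite{HS}. Our main theorem says that the attitudes preserving pure equilibria, over all choices of independent factors, are exactly
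\begin{equation}\label{J}
J(X)=\int X\,dQ+\int_{(0,\infty]}K_\theta(X)\,m(d\theta).
\end{equation}
Here $Q$ is a nonnegative finitely additive measure on states, $m$ is a nonnegative Borel measure, and their masses add up to one.

The theorem assumes only that the attitude is monotone and assigns to each constant its own value. Continuity, translation invariance, and ambiguity seeking are conclusions. So is the fact that the attitude, apart from a linear term, depends only on the benchmark distribution of $X$.

The theorem is also quantitative. Up to universal constants, the worst-case loss of pure equilibrium equals the uniform distance from the attitude to the family (\ref{J}). Hence settling for approximate equilibria admits only bounded perturbations of that family.

\subsection{Outline of Results}

Theorem~\ref{main} is the classification. Necessity uses only two players, two actions each, and two independent factors. Sufficiency covers any finite numbers of players and affiliated factors. By Corollary~\ref{special}, an alarmist passes the test only if he has a single prior. An enterprising player passes only if he averages a single expectation with the best case.

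Theorem~\ref{onefactor} shows that the second factor is needed. With one factor, the admissible attitudes are the translation-invariant submodular ones, and they include the attitude used in (\ref{example}).

Theorem~\ref{finite} gives extremal monotone equilibria and comparative statics when types are finite and unambiguous. Proposition~\ref{collapse} shows that ambiguity about finitely many types leaves only expected utility. In contrast, Theorem~\ref{continuum} gives monotone pure equilibria under entropic ambiguity about continuous affiliated types, for finite action sets.

Section~\ref{lit} discusses earlier work and Section~\ref{form} sets up the model. Sections~\ref{class} to~\ref{incomplete} state the results. The proofs are in the appendices.

\section{Literature Survey}\label{lit}

For supermodular games, see Topkis \cite{T}, Vives \cite{V}, and Milgrom and Roberts \cite{MR}. Athey \cite{A01} and Van Zandt and Vives \cite{VZV} obtained monotone equilibria under incomplete information. Three ways of eliminating a variable are known to preserve supermodularity: averaging, maximizing over a sublattice \cite{T}, and taking the logarithm of an integral of exponentials. The last comes from the four functions theorem of Ahlswede and Daykin \cite{AD} and Karlin and Rinott \cite{KR}, which Athey \cite{A02} applied to comparative statics. Our sufficiency results combine these tools. The necessity result shows that, in our setting, their averages exhaust the possibilities.

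Azrieli and Teper \cite{AT} characterized preferences by equilibrium existence. For continuous monotone preferences on finite state spaces, they showed that mixed equilibria exist in all games exactly under ambiguity aversion. We ask the corresponding question for pure equilibria under complementarities, and the answer lies on the ambiguity-seeking side.

Yang \cite[Appendix C]{Y} gave the sufficient conditions described above. His lattice method is tied to a single factor, since the stochastic order is not a lattice order in higher dimensions \cite{KKO}. Dziewulski and Quah \cite{DQ} ranked sets of priors so as to obtain comparative statics, and Ui \cite{U} studied global games with multiple priors. The recent preprint \cite{ICS} considers preferences over payoff distributions under a common prior. It constructs games that have increasing differences in every state but no pure equilibrium, and it uses the same matching opponent as we do. Proposition~\ref{collapse} is in that spirit. In our main theorem, complementarity extends to the factors, and attitudes need not be functions of payoff distributions.

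Our necessity proof relies on the theorem of Mu, Pomatto, Strack, and Tamuz \cite{MPST}. They showed that monotone statistics which depend only on distributions and are additive over independent sums are mixtures of the $K_\theta$. Sandomirskiy, Sung, Tamuz, and Wincelberg \cite{SSTW} brought these statistics into games through axioms on solution concepts. To apply \cite{MPST} here, we must start from approximate additivity and from an attitude that need not depend only on distributions. That step resembles the study of orthogonally additive functions and their stability \cite{GuS,GeS}. It uses the doubling argument of Hyers \cite{H} and two standard devices from amenability, namely nearly invariant measures and invariant means \cite{Gr}.

\section{General Formulation}\label{form}

\subsection{Game Primitives}

Fix an atomless probability space $(S,\Sigma,P)$. Distributions, independence, and essential suprema refer to $P$ unless we say otherwise. ``Increasing'' always means nondecreasing.

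An {\em act} is a measurable function $X:S\to\R$ with finitely many values, measured in utility. We do not identify acts that agree almost everywhere, so players may care about $P$-null events. An {\em attitude} is a real function $I$ on acts such that
\[
I(X)\leq I(Y)\ \mbox{ whenever }X\leq Y\mbox{ pointwise},\qquad I(c)=c\ \mbox{ for constants }c.
\]
It is {\em translation invariant} if $I(X+c)=I(X)+c$ for all $X$ and $c$. Let ${\cal J}$ be the family of attitudes (\ref{J}). Its members are convex and translation invariant.

A {\em factor} is also a finite-valued measurable function from $S$ to $\R$. Given factors $\xi=(\xi_1,\dots,\xi_k)$, let $\Omega$ be the product of their ranges, ordered by components, and put $q(\omega)=P(\xi=\omega)$. The factors are {\em affiliated} if
\[
q(\omega)q(\omega')\leq q(\omega\vee\omega')q(\omega\wedge\omega')\qquad\mbox{for all }\omega,\omega'\in\Omega.
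\]
Independent factors are affiliated.

A {\em complementary game} has finitely many players $n$. Each has a nonempty compact sublattice $A_n$ of a Euclidean space as his action set, an attitude $I_n$, and a payoff $u_n$ on $A\times\Omega$, where $A=\prod_nA_n$. Each $u_n$ is continuous and supermodular on $A\times\Omega$. Player $n$ evaluates the profile $a$ by $I_n(u_n(a,\xi))$. Payoffs need not be monotone in the factors.

\subsection{Equilibrium Definitions}

A profile $a$ is a {\em pure $\epsilon$-equilibrium} if
\[
I_n(u_n(a'_n,a_{-n},\xi))\leq I_n(u_n(a,\xi))+\epsilon\qquad\mbox{for all }n\mbox{ and }a'_n\in A_n.
\]
We omit $\epsilon$ when it is zero. This is the action-based notion of \cite{Y}. The profile is {\em distribution-based} if the inequality also holds for randomized deviations, whose payoffs are averaged state by state before $I_n$ is applied.

A {\em test game} for $I$ is a complementary game with two independent factors and two players, who choose $a,b\in\{0,1\}$. Player 1 has attitude $I$ and any supermodular payoff $u(a,b,\omega)$. Player 2 has payoff $M(2a-1)b$ for some $M>0$, so his attitude is irrelevant. Test games range over all independent pairs of factors and all such payoffs. A {\em one-factor test game} is one whose second factor is constant.

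\section{Classification of Attitudes}\label{class}

\subsection{The Main Theorem}

\begin{theorem}\label{main}
Let $\epsilon,\gamma\geq0$.

(a) If every test game for the attitude $I$ has a pure $\epsilon$-equilibrium, then some $J\in{\cal J}$ satisfies $|I(X)-J(X)|\leq126\epsilon$ for all acts $X$.

(b) Consider a complementary game with affiliated factors, in which each $I_n$ is uniformly within $\gamma$ of some $J_n\in{\cal J}$. The game has a pure distribution-based $2\gamma$-equilibrium. If $\gamma=0$, it has a smallest and a largest pure equilibrium.

In particular, every test game for $I$ has a pure equilibrium if and only if $I\in{\cal J}$.
\end{theorem}

Let $R(I)$ be the infimum of the $\epsilon$ for which all test games have pure $\epsilon$-equilibria. Let $d(I)=\inf_{J\in{\cal J}}\sup_X|I(X)-J(X)|$. Allowing infinite values, the theorem gives
\[
d(I)/126\leq R(I)\leq 2d(I).
\]
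These bounds hold under either equilibrium notion.

\subsection{Necessity}

The first step turns equilibrium existence into inequalities.

\begin{lemma}\label{test}
Suppose every test game for $I$ has a pure $\epsilon$-equilibrium. Then
\begin{equation}\label{TI}
|I(X+c)-I(X)-c|\leq2\epsilon
\end{equation}
for all $X$ and $c$. Moreover, in every test game the acts $f_{ab}=u(a,b,\xi)$ satisfy
\begin{equation}\label{four}
I(f_{10})+I(f_{01})\leq I(f_{00})+I(f_{11})+6\epsilon .
\end{equation}
The same holds with ``one-factor test game'' in both hypothesis and conclusion.
\end{lemma}

Define
\[
D(X,Y)=I(X+Y)-I(X)-I(Y).
\]
For independent $X$ and $Y$, we can use either $(X,Y)$ or $(X,-Y)$ as the factors. As a result, (\ref{four}) bounds $D(X,Y)$ from both sides. Call $I$ {\em $\eta$-additive} if $|D(X,Y)|\leq\eta$ for all independent acts $X,Y$.

The difficulty is to learn about dependent acts from this condition. Each use of it costs an error of $\eta$, so the number of uses must not grow with the number of values the acts take. The following construction achieves that.

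\begin{lemma}\label{noise}
Let $Z,Z'$ be random elements of a finite set $E$. Suppose $(Z,Z')$ and $(Z',Z)$ have the same distribution, and $P(Z=Z'=z)\geq P(Z=z)/2$ for every $z$. Let $V=g(Z)-g(Z')$ for some $g:E\to\R$. Then there is an act $U$ such that $U$ is independent of $Z$ and $U+V$ is independent of $Z'$.
\end{lemma}

\begin{lemma}\label{defect}
Let $I$ be $\eta$-additive. If the pairs of acts $(X,Y)$ and $(X',Y')$ have the same joint distribution, then $|D(X,Y)-D(X',Y')|\leq20\eta$.
\end{lemma}

Thus the nonlinear part of $I$ is nearly determined by distributions. This leads to a representation.

\begin{proposition}\label{stable}
Let $I$ be an $\eta$-additive attitude. There are a nonnegative finitely additive $Q$ on $\Sigma$ and a nonnegative Borel measure $m$ on $[-\infty,\infty]\setminus\{0\}$, with masses adding up to one, such that
\[
\Big|I(X)-\int X\,dQ-\int K_\theta(X)\,m(d\theta)\Big|\leq21\eta\qquad\mbox{for all acts }X.
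\]
\end{proposition}

A further use of (\ref{four}) removes the negative values of $\theta$.

\subsection{Sufficiency}

Let $x$ range over a lattice and $y$ over a partially ordered set. In this subsection, $\Omega$ may be any finite product of finite subsets of $\R$ and intervals, with the product of counting and Lebesgue measures. Let $u(x,y,\cdot)$ be bounded and measurable, and let $q(\cdot|y)$ be probability densities. Consider the following conditions, required for all $y\leq y'$ and all $x,x',\omega,\omega'$:
\begin{align}
u(x,y',\omega)+u(x',y,\omega')&\leq u(x\vee x',y',\omega\vee\omega')+u(x\wedge x',y,\omega\wedge\omega'),\label{Cu}\\
q(\omega|y')\,q(\omega'|y)&\leq q(\omega\vee\omega'|y')\,q(\omega\wedge\omega'|y),\label{Cq}\\
v(x,y')+v(x',y)&\leq v(x\vee x',y')+v(x\wedge x',y).\label{Cv}
\end{align}
Condition (\ref{Cu}) says that $u$ is supermodular in $(x,\omega)$ and has increasing differences between $(x,\omega)$ and $y$. Condition (\ref{Cv}) is the same property without $\omega$. Write $K_\theta(\cdot\,;q)$ for (\ref{K}) computed under the density $q$.

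\begin{proposition}\label{preserve}
Assume (\ref{Cu}).

(a) Under (\ref{Cq}), the function $v(x,y)=K_\theta(u(x,y,\cdot);q(\cdot|y))$ satisfies (\ref{Cv}) for every $\theta\in[0,\infty]$.

(b) If the probabilities $\pi(\cdot|y)$ increase stochastically in $y$, then $v(x,y)=\int u(x,y,\omega)\,\pi(d\omega|y)$ satisfies (\ref{Cv}).
\end{proposition}

\section{Special Cases}\label{cases}

\subsection{Alarmists and Enterprising Players}

For a nonempty set ${\cal P}$ of priors, the alarmist's attitude is $\inf_{p\in{\cal P}}\int X\,dp$ and the enterprising attitude is $\sup_{p\in{\cal P}}\int X\,dp$. Both are positively homogeneous, as are their convex combinations and all Choquet integrals. Ambiguity aversion in general means that $I$ is quasi-concave.

\begin{corollary}\label{special}
Suppose that for some finite $\epsilon$, every test game for $I$ has a pure $\epsilon$-equilibrium.

(a) If $I$ is quasi-concave, it is uniformly within $126\epsilon$ of the expectation under a finitely additive probability. If $I$ is an alarmist's attitude, ${\cal P}$ is a singleton.

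(b) If $I$ is positively homogeneous, then $I(X)=\int X\,dQ+\beta\esssup X$ for some finitely additive $Q\geq0$ and $\beta\geq0$ with $Q(S)+\beta=1$.

For an enterprising attitude, (b) holds even if the hypothesis is imposed only on test games with $u=a\omega_1+b\omega_2+ca$, $c\in\R$.
\end{corollary}

The payoffs in the last sentence increase in the factors, as those in \cite{Y} do. So for enterprising players that restriction does not enlarge the class.

\subsection{A Single Factor}

Call $I$ {\em submodular} if $I(X\vee Y)+I(X\wedge Y)\leq I(X)+I(Y)$, where the maximum and minimum are pointwise.

\begin{theorem}\label{onefactor}
Every one-factor test game for the attitude $I$ has a pure equilibrium if and only if $I$ is translation invariant and submodular. When all players have such attitudes, every complementary game with a single factor has a smallest and a largest pure equilibrium. The positively homogeneous attitudes in this class are exactly the Choquet integrals with respect to submodular capacities.
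\end{theorem}

The link between submodular functionals and Choquet integrals in the last sentence is known; see \cite{CC}. The attitude used in (\ref{example}) is the Choquet integral for the submodular capacity $\min\{2P,1\}$. It therefore passes every one-factor test and fails a two-factor test.

\section{Incomplete Information}\label{incomplete}

\subsection{No Ambiguity on Opponents' Types}

Let player $n$ have a type in a finite chain $T_n$, and let $\lambda$ be a parameter in a partially ordered set. Keep the action sets $A_n$ and the finite set $\Omega$ of Section~\ref{form}. Player $n$ has the following primitives.

\begin{itemize}
\item[(i)] A payoff $u_n(a,t,\lambda,\omega)$ that is continuous in $a_n$ and satisfies (\ref{Cu}) with $x=a_n$ and $y=(a_{-n},t,\lambda)$.
\item[(ii)] Benchmark distributions $q_n(\cdot|t,\lambda)$ on $\Omega$ satisfying (\ref{Cq}), and distributions $\pi_n(\cdot|t,\lambda)$ on $\Omega$ that increase stochastically in $(t,\lambda)$.
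\item[(iii)] Beliefs $p_n(\cdot|t_n,\lambda)$ on opponents' types that increase stochastically in $(t_n,\lambda)$.
\item[(iv)] A number $\alpha_n\in[0,1]$ and a nonnegative measure $m_n$ on $(0,\infty]$ of mass $1-\alpha_n$.
\end{itemize}
Put
\[
v_n(a,t,\lambda)=\alpha_n\sum_\omega\pi_n(\omega|t,\lambda)\,u_n(a,t,\lambda,\omega)+\int K_\theta\big(u_n(a,t,\lambda,\cdot);q_n(\cdot|t,\lambda)\big)\,m_n(d\theta).
\]
Against pure strategies $\sigma_{-n}$, type $t_n$ evaluates $a_n$ by
\begin{equation}\label{interim}
\sum_{t_{-n}}p_n(t_{-n}|t_n,\lambda)\,v_n(a_n,\sigma_{-n}(t_{-n}),t,\lambda).
\end{equation}
A pure equilibrium requires every type to act optimally. It is {\em monotone} if actions increase in types.

\begin{theorem}\label{finite}
Under (i)--(iv), the game has a smallest and a largest monotone pure equilibrium at each $\lambda$. Both increase in $\lambda$.
\end{theorem}

Here beliefs about opponents may depend on a player's own type while beliefs about the factors depend on all types. Each of the two scenarios in \cite{Y} excludes one of these features. Since the attitudes differ, Theorem~\ref{finite} complements that result and does not contain it.

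\subsection{Ambiguity on Opponents' Types}

The outer average in (\ref{interim}) is linear, as it is in \cite{Y}. With finite types this cannot be relaxed. Consider two-player games with finite real action sets in which player 2 privately observes a factor $\tau$. His payoff $u_2(a,b,\tau)$ is supermodular. Player 1 has no private information and has a supermodular payoff $u_1(a,b)$. Against a strategy $\sigma$, he evaluates $a$ by $I(u_1(a,\sigma(\tau)))$.

\begin{proposition}\label{collapse}
All such games have pure equilibria if and only if the attitude $I$ is the expectation under a finitely additive probability.
\end{proposition}

Continuous types make room for ambiguity again. Let $T_n=[0,1]$ and $T=\prod_nT_n$. Let each $A_n$ be a finite chain, and let $\Omega$ be finite as before. Suppose $u_n$ is continuous and supermodular on $A\times T\times\Omega$. Suppose player $n$ has a positive continuous density $q_n$ on $T\times\Omega$ with $\log q_n$ supermodular. Given a probability $m_n$ on $[0,\infty)$, type $t_n$ evaluates $a_n$ by
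\begin{equation}\label{interim2}
V_n(a_n,t_n;\sigma_{-n})=\int K_\theta\big(u_n(a_n,\sigma_{-n}(t_{-n}),t,\omega);\,q_n(t_{-n},\omega|t_n)\big)\,m_n(d\theta).
\end{equation}
Now $K_\theta$ acts on the variables $(t_{-n},\omega)$ together.

\begin{theorem}\label{continuum}
Under these assumptions, the game with evaluations (\ref{interim2}) has a monotone pure equilibrium.
\end{theorem}

\section{Concluding Remarks}

Requiring pure equilibria under complementarities yields three nested classes of attitudes. One factor gives the translation-invariant submodular attitudes. Two independent factors give the family (\ref{J}), and further affiliated factors impose nothing more. Ambiguity about finitely many opponent types gives expected utility.

The necessity results quantify over all factors of the stated kind and over all stakes. A particular game, or a fixed list of factors, may tolerate other attitudes. We have not tried to optimize the constant 126. Our results also do not cover first-price auctions, whose payoffs are not supermodular.

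\vspace*{.4in}
\noindent{\bf\Large Appendices}\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{class}}

We use three published results.

\medskip\noindent{\bf Fact 1} \cite[Theorem 1]{MPST}. Let $\Phi$ be a real function on the bounded random variables of an atomless probability space. Suppose it depends only on distributions, satisfies $\Phi(c)=c$, increases in first-order stochastic dominance, and is additive over independent sums. Then $\Phi=\int K_\theta\,\mu(d\theta)$ for a Borel probability $\mu$ on $[-\infty,\infty]$.

\medskip\noindent{\bf Fact 2} \cite{H}. Suppose $\Delta:\R^k\to\R$ satisfies $|\Delta(x+y)-\Delta(x)-\Delta(y)|\leq\delta$ for all $x,y$. Then $\ell(x)=\lim_j2^{-j}\Delta(2^jx)$ exists, is additive, and satisfies $|\Delta-\ell|\leq\delta$.

\medskip\noindent{\bf Fact 3} \cite{AD,KR}. Let $\Omega$ be as in Proposition~\ref{preserve}. Suppose nonnegative integrable functions satisfy $F_1(\omega)F_2(\omega')\leq F_3(\omega\vee\omega')F_4(\omega\wedge\omega')$ for all $\omega,\omega'$. Then $\int F_1\int F_2\leq\int F_3\int F_4$.

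\medskip
Since $P$ is atomless, we can realize any prescribed finitely supported conditional distributions on the non-null cells of a finite partition. In particular, independent copies of finite-valued random vectors always exist.

\medskip\noindent{\bf Proof of Lemma~\ref{test}: }Take $M>\epsilon$. Any pure $\epsilon$-equilibrium then has $b=a$. Hence, for every admissible $u$,
\begin{equation}\label{cross}
I(f_{10})>I(f_{00})+\epsilon\quad\Longrightarrow\quad I(f_{11})\geq I(f_{01})-\epsilon .
\end{equation}
Use the single factor $X$ and the payoff $u=a\omega+(1-a)r+bc$, where $r<I(X)-\epsilon$. By (\ref{cross}), $I(X+c)\geq r+c-\epsilon$. Letting $r$ rise gives $I(X+c)\geq I(X)+c-2\epsilon$. Replacing $(X,c)$ by $(X+c,-c)$ gives the other half of (\ref{TI}).

For a general $u$, the payoff $u+ca$ is also supermodular. Take $c>I(f_{00})-I(f_{10})+3\epsilon$. By (\ref{TI}), $I(f_{10}+c)>I(f_{00})+\epsilon$. So (\ref{TI}) and (\ref{cross}) give
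\[
I(f_{11})+c+2\epsilon\geq I(f_{11}+c)\geq I(f_{01})-\epsilon.
\]
Letting $c$ decrease to its bound proves (\ref{four}).\qed

\noindent{\bf Proof of Lemma~\ref{noise}: }Write $p(z,z')=P(Z=z,Z'=z')$ and $p(z)=P(Z=z)$. Put $w(z,z')=(g(z)-g(z'))/2$ and $L=|E|^2$. Let $\kappa$ be the mass function of
\[
N=\sum_{z,z'}N_{z,z'}\,w(z,z'),
\]
where the $N_{z,z'}$ are independent and uniform on $\{1,\dots,L\}$. Lowering one $N_{z,z'}$ by one changes its distribution by $1/L$ in total variation. Hence
\[
\sum_x\big[\kappa(x+w(z,z'))-\kappa(x)\big]^+\leq1/L
\]
for each pair $(z,z')$. Therefore the function $x\mapsto\max_{z,z'}\kappa(x+w(z,z'))$ has total mass between 1 and 2. Normalizing it gives a finitely supported probability mass function $\zeta$ with
\begin{equation}\label{dominate}
\kappa(x+w(z,z'))\leq2\zeta(x)\qquad\mbox{for all }x,z,z'.
\end{equation}

Choose an act $U$ with the joint probabilities
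\begin{align*}
P(Z=z,Z'=z',U=x)&=p(z,z')\,\kappa(x+w(z,z'))\qquad(z'\neq z),\\
P(Z=Z'=z,U=x)&=p(z)\zeta(x)-\sum_{z'\neq z}p(z,z')\,\kappa(x+w(z,z')).
\end{align*}
The second expression is nonnegative by (\ref{dominate}), because $\sum_{z'\neq z}p(z,z')\leq p(z)/2$. Its sum over $x$ is $p(z,z)$. So such a $U$ exists; we set it to zero on null cells. Adding the expressions gives $P(Z=z,U=x)=p(z)\zeta(x)$, so $U$ is independent of $Z$.

On $\{Z=z',Z'=z\}$ we have $V=-2w(z,z')$. Since $p$ is symmetric and $w$ is antisymmetric, for $z'\neq z$,
\[
P(Z=z',Z'=z,U+V=x)=p(z,z')\,\kappa(x+w(z,z')).
\]
Also $V=0$ on $\{Z=Z'\}$. Adding again gives $P(Z'=z,U+V=x)=p(z)\zeta(x)$.\qed

\noindent{\bf Proof of Lemma~\ref{defect}: }First suppose that $(X,Y)$ is independent of $(X',Y')$. Put
\[
Z_0=(X,Y,X',Y'),\qquad Z_2=(X',Y',X,Y).
\]
Then $(Z_0,Z_2)$ and $(Z_2,Z_0)$ have the same distribution. Take an event $B$ of probability $1/2$ independent of $Z_0$. Let $Z_1$ equal $Z_2$ on $B$ and $Z_0$ off $B$. Both $(Z_0,Z_1)$ and $(Z_1,Z_2)$ satisfy the hypotheses of Lemma~\ref{noise}.

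For $z\in\R^4$, let $g(z)=z_1$ and $h(z)=z_1+z_2+z_4$. For each $i$ we have $h(Z_i)-g(Z_i)=Y+Y'$ pointwise. Thus, for $i=0,1$,
\[
V_i:=g(Z_i)-g(Z_{i+1})=h(Z_i)-h(Z_{i+1}).
\]
Let $U_i$ be supplied by Lemma~\ref{noise}. For both $\varphi=g$ and $\varphi=h$, the identity
\[
\varphi(Z_i)+U_i=\varphi(Z_{i+1})+(U_i+V_i)
\]
holds pointwise, and each side is a sum of two independent acts. Hence
\[
\big|I(\varphi(Z_i))-I(\varphi(Z_{i+1}))-[I(U_i+V_i)-I(U_i)]\big|\leq2\eta .
\]
The term in square brackets is the same for $g$ and $h$. Eliminating it and summing over $i=0,1$ gives
\[
\big|I(X+Y+Y')-I(X'+Y'+Y)-I(X)+I(X')\big|\leq8\eta.
\]
By independence, $I(X+Y+Y')$ is within $\eta$ of $I(X+Y)+I(Y')$, and $I(X'+Y'+Y)$ is within $\eta$ of $I(X'+Y')+I(Y)$. So $|D(X,Y)-D(X',Y')|\leq10\eta$.

In general, compare both pairs with a third copy that is independent of both.\qed

\noindent{\bf Proof of Proposition~\ref{stable}: }Put $\delta=20\eta$.

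{\em Step 1: comparing partitions.} Let $(A_i)_{i=1}^k$ and $(A'_i)_{i=1}^k$ be measurable partitions of $S$ with $P(A_i)=P(A'_i)$. Null and empty cells are allowed. For $x\in\R^k$, put
\[
\Delta(x)=I\Big(\sum_ix_i\one_{A_i}\Big)-I\Big(\sum_ix_i\one_{A'_i}\Big).
\]
By Lemma~\ref{defect}, Fact 2 applies. Since $|\Delta(x)|\leq2\|x\|_\infty$, the additive limit $\ell$ obeys the same bound and is linear. In particular, whenever $P(A)=P(A')$, the limit
\[
\rho(A,A')=\lim_j2^{-j}\big[I(2^j\one_A)-I(2^j\one_{A'})\big]\in[-1,1]
\]
exists, and
\begin{equation}\label{compare}
\Big|\Delta(x)-\sum_ix_i\rho(A_i,A'_i)\Big|\leq\delta .
\end{equation}
By definition, $\rho(A,A')+\rho(A',A'')=\rho(A,A'')$. Linearity of $\ell$ gives
\begin{equation}\label{rhoadd}
\rho(A\cup B,A'\cup B')=\rho(A,A')+\rho(B,B')
\end{equation}
for disjoint $A,B$ and disjoint $A',B'$ with matching probabilities.

{\em Step 2: removing a linear term.} The circle $\R/\mathbb{Z}$ is an abelian group, so it has an invariant mean ${\cal M}$ \cite{Gr}. This is a positive linear functional on all bounded functions of $s\in\R/\mathbb{Z}$ that preserves constants and is invariant under translation. Let $W:S\to[0,1)$ be uniformly distributed, and let $W_s$ be the fractional part of $W-s$. For $r\in[0,1]$, put $C(s,r)=\{W_s<r\}$. Define
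\[
\nu(A)={\cal M}_s\,\rho\big(A,C(s,P(A))\big).
\]
If $r+r'\leq1$, then $C(s,r+r')$ is the disjoint union of $C(s,r)$ and $C(s+r,r')$. So (\ref{rhoadd}) and invariance show that $\nu$ is finitely additive. Also $|\nu(A)|\leq1$ and $\nu(S)=0$, and $\nu(A)-\nu(A')=\rho(A,A')$ whenever $P(A)=P(A')$.

Set $F(X)=I(X)-\int X\,d\nu$. Then $F$ is $\eta$-additive and $F(c)=c$. By (\ref{compare}),
\begin{equation}\label{law}
|F(X)-F(X')|\leq\delta\quad\mbox{whenever $X$ and $X'$ have the same distribution.}
\end{equation}

{\em Step 3: approximate monotonicity.} The function $e(r)={\cal M}_s\nu(C(s,r))$ is bounded on $[0,1]$ and satisfies $e(r+r')=e(r)+e(r')$ when $r+r'\leq1$. So it is linear. Since $e(1)=0$, it vanishes.

Let $X_s$ be the right-continuous quantile function of $X$ evaluated at $W_s$. This act has the distribution of $X$. Its level sets have the form $C(s+r,r')$ with $r,r'$ independent of $s$. Hence ${\cal M}_s\int X_s\,d\nu=0$, and (\ref{law}) yields
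\[
|F(X)-{\cal M}_sI(X_s)|\leq\delta.
\]
If $Y$ stochastically dominates $X$, then $X_s\leq Y_s$ pointwise. Therefore $F(X)\leq F(Y)+2\delta$.

{\em Step 4: removing the errors.} Let $X^{[0]}=X$, and let $X^{[j+1]}$ be the sum of $X^{[j]}$ and an independent copy of it. Then
\[
|F(X^{[j+1]})-2F(X^{[j]})|\leq\eta+\delta=21\eta.
\]
So $\Phi(X)=\lim_j2^{-j}F(X^{[j]})$ exists, and $|\Phi(X)-F(X)|\leq21\eta$.

By (\ref{law}), $\Phi$ depends only on distributions, and $\Phi(c)=c$. Convolution preserves stochastic dominance, so Step 3 makes $\Phi$ increasing in that order. If $X$ and $Y$ are independent, $(X+Y)^{[j]}$ is distributed as the sum of independent copies of $X^{[j]}$ and $Y^{[j]}$. Hence
\[
|F((X+Y)^{[j]})-F(X^{[j]})-F(Y^{[j]})|\leq\eta+3\delta,
\]
and so $\Phi(X+Y)=\Phi(X)+\Phi(Y)$.

Being monotone and translation invariant, $\Phi$ is 1-Lipschitz in the supremum norm. The formula $\Phi(X)=\lim_k\Phi(\lfloor kX\rfloor/k)$ extends it to all bounded random variables and preserves these properties. Fact 1 now supplies a probability $\mu$. Let $Q=\nu+\mu(\{0\})P$, and let $m$ be the restriction of $\mu$ to $\theta\neq0$. Their masses add up to one, and
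\[
J(X)=\int X\,dQ+\int K_\theta(X)\,m(d\theta)
\]
is uniformly within $21\eta$ of $I$.

{\em Step 5: positivity of $Q$.} Let $P(A)<1$. Split $S\setminus A$ into events $B,C$ of positive probability, and put $X_L=L(\one_B-\one_C)$. Fix $r>0$. For each $\theta\neq0$, including $\pm\infty$, the difference $K_\theta(X_L+r\one_A)-K_\theta(X_L)$ lies in $[0,r]$ and tends to zero as $L\to\infty$. Dominated convergence and monotonicity of $I$ give
\[
rQ(A)=\lim_L\big[J(X_L+r\one_A)-J(X_L)\big]\geq-42\eta.
\]
Letting $r\to\infty$ shows that $Q(A)\geq0$. An event of probability one is a disjoint union of two events of probability $1/2$, so it is covered too.\qed

\noindent{\bf Proof of Proposition~\ref{preserve}: }(a) For $0<\theta<\infty$, let $F_{x,y}(\omega)=e^{\theta u(x,y,\omega)}q(\omega|y)$. By (\ref{Cu}) and (\ref{Cq}), Fact 3 applies to $F_{x,y'}$, $F_{x',y}$, $F_{x\vee x',y'}$, $F_{x\wedge x',y}$. Taking logarithms and dividing by $\theta$ gives (\ref{Cv}). The cases $\theta=0$ and $\theta=\infty$ follow by taking limits.

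(b) By (\ref{Cu}), the function $g(\omega)=u(x',y,\omega)-u(x\wedge x',y,\omega)$ is increasing and is at most $u(x\vee x',y',\omega)-u(x,y',\omega)$. Hence
\[
v(x\vee x',y')-v(x,y')\geq\int g\,d\pi(\cdot|y')\geq\int g\,d\pi(\cdot|y)=v(x',y)-v(x\wedge x',y).
\]
This is (\ref{Cv}).\qed

\noindent{\bf Proof of Theorem~\ref{main}: }(a) Let $X,Y$ be independent acts. With factors $(X,Y)$ and payoff $a\omega_1+b\omega_2$, inequality (\ref{four}) gives $D(X,Y)\geq-6\epsilon$. With factors $(X,-Y)$ and payoff $a\omega_1+(b-1)\omega_2$, we have
\[
(f_{00},f_{10},f_{01},f_{11})=(Y,\,X+Y,\,0,\,X),
\]
so (\ref{four}) gives $D(X,Y)\leq6\epsilon$. Both payoffs are supermodular. Proposition~\ref{stable} with $\eta=6\epsilon$ supplies $Q$, $m$, and a functional $J$ within $126\epsilon$ of $I$. It remains to show that $m([-\infty,0))=0$.

Partition $S$ into events $A,B,C$ of probability $1/3$. Let the factor equal 0 on $B$, 1 on $C$, and 2 on $A$. For $L,r>0$, the payoff $L\one_C+(a+b-1)r\one_A$ is supermodular in $(a,b)$ and the factor. By (\ref{four}),
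\begin{equation}\label{convex}
J(L\one_C+r\one_A)+J(L\one_C-r\one_A)-2J(L\one_C)\geq-(6+4\cdot126)\epsilon .
\end{equation}
The linear part of $J$ contributes nothing to the left side. The contribution of $K_\theta$ is at most $2r$ in absolute value. As $L\to\infty$, it tends to
\[
\psi_\theta(r)=\begin{cases}
0,&0<\theta\leq\infty,\\
(2/\theta)\log\cosh(\theta r/2),&-\infty<\theta<0,\\
-r,&\theta=-\infty.
\end{cases}
\]
Thus $\int\psi_\theta(r)\,m(d\theta)$ is bounded below uniformly in $r$. For each $\theta\in[-\infty,0)$, $\psi_\theta(r)$ is nonpositive and decreases to $-\infty$ as $r\to\infty$. Monotone convergence forces $m([-\infty,0))=0$.

(b) First give each player the attitude $J_n$. The resulting game is the case of Theorem~\ref{finite} with a single type and a single parameter value. There $q_n$ is the distribution of $\xi$, and $\alpha_n\pi_n$ is the image under $\xi$ of the measure $Q$ in $J_n$. The proof of that theorem does not use the present one. So the game has a smallest and a largest pure equilibrium.

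Each $J_n$ is convex and continuous on the finite-dimensional space of functions of $\xi$. By Jensen's inequality, no randomized deviation from a pure equilibrium is profitable. Replacing $J_n$ by $I_n$ changes the gain from any deviation by at most $2\gamma$.\qed

\section{Proofs for Section~\ref{cases}}

\noindent{\bf Proof of Corollary~\ref{special}: }Take $J$ from Theorem~\ref{main}(a). Put $\gamma=126\epsilon$ and $\beta=m((0,\infty])$. Since $K_\theta(rX)/r=K_{r\theta}(X)$ for $r>0$, dominated convergence gives
\begin{equation}\label{recession}
\lim_{r\to\infty}J(rX)/r=\int X\,dQ+\beta\esssup X.
\end{equation}
If $I$ is positively homogeneous, then $|I(X)-J(rX)/r|\leq\gamma/r$. This proves (b).

If $I$ is quasi-concave, then $\min\{I(X-c),I(c-X)\}\leq I(0)=0$. Choosing $c=(J(X)-J(-X))/2$ gives $J(X)+J(-X)\leq2\gamma$. Take $X=r\one_A$ with $P(A)=1/2$, divide by $r$, and apply (\ref{recession}). This gives $\beta=0$, so $J$ is an expectation. An alarmist's attitude is also positively homogeneous, so it equals this expectation. Then $I(X)=-I(-X)$, and all members of ${\cal P}$ agree on every act.

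Finally, let $I$ be enterprising, and assume the hypothesis only for the payoffs $a\omega_1+b\omega_2+ca$. Since $I$ is translation invariant, the second part of the proof of Lemma~\ref{test} gives $D(X,Y)\geq-6\epsilon$ for independent $X,Y$. Scaling gives $D(X,Y)\geq0$, and subadditivity gives $D(X,Y)\leq0$. So Proposition~\ref{stable} applies with $\eta=0$ and $J=I$. Convexity of $I$ supplies (\ref{convex}), and the rest of the argument is unchanged.\qed

\noindent{\bf Proof of Theorem~\ref{onefactor}: }Suppose all one-factor test games have pure equilibria. Lemma~\ref{test} gives translation invariance. Given $X$ and $Y$, let the factor enumerate the level sets of $(X,Y)$ in an order along which $X-Y$ increases. The payoff
\[
Y+a\max\{X-Y,0\}+b\min\{X-Y,0\}
\]
is supermodular, and $(f_{00},f_{10},f_{01},f_{11})=(Y,X\vee Y,X\wedge Y,X)$. So (\ref{four}) gives submodularity.

Conversely, let $I$ be translation invariant and submodular. Put
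\[
\Gamma(X;G,H)=I(X+G+H)-I(X+G)-I(X+H)+I(X).
\]
We claim that $\Gamma(X;G,H)\geq0$ whenever $G$ and $H$ are increasing functions of the same factor. The expression is symmetric in $G$ and $H$, vanishes if either is constant, and satisfies
\[
\Gamma(X;G+G',H)=\Gamma(X;G,H)+\Gamma(X+G;G',H).
\]
Decomposing $G$ and $H$ along their upper level sets reduces the claim to $G=r\one_B$ and $H=r'\one_C$, with $r,r'\geq0$ and $B\subseteq C$. In that case the acts $X$ and $X+G+H-r'$ have maximum $X+G$ and minimum $X+H-r'$. Submodularity and translation invariance prove the claim.

Now take a complementary game with one factor $\xi$, and two profiles $a,a'$. Put
\[
X=u_n(a\wedge a',\xi),\qquad G=u_n(a,\xi)-X,\qquad H=u_n(a',\xi)-X.
\]
Then $G$ and $H$ increase in $\xi$, and $u_n(a\vee a',\xi)\geq X+G+H$. By the claim and monotonicity, $I_n(u_n(\cdot,\xi))$ is supermodular. It is continuous because $I_n$ is 1-Lipschitz. The fixed-point argument in the proof of Theorem~\ref{finite} gives the extremal equilibria. This covers one-factor test games, where player 2's attitude may be taken to be linear.

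The claim with $G=H$ shows that $I$ is midpoint convex. If $I$ is also positively homogeneous, it is therefore subadditive. The claim with $X=0$ shows that it is superadditive on comonotone pairs. So it is additive on such pairs, and decomposing an act along its upper level sets shows that $I$ is the Choquet integral for the capacity $B\mapsto I(\one_B)$. This capacity is submodular. Conversely, the Choquet integral for a submodular capacity is translation invariant. It is submodular because the upper level sets of $X\vee Y$ and $X\wedge Y$ are the unions and intersections of those of $X$ and $Y$.\qed

\section{Proofs for Section~\ref{incomplete}}

\noindent{\bf Proof of Theorem~\ref{finite}: }Inequality (\ref{Cv}) is preserved by averages. So Proposition~\ref{preserve} shows that $v_n$ satisfies it with $x=a_n$ and $y=(a_{-n},t,\lambda)$. The rest follows the argument of Van Zandt and Vives \cite{VZV}.

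Fix monotone $\sigma_{-n}$ and actions $x,x'$. The function
\[
g(t_{-n})=v_n(x',\sigma_{-n}(t_{-n}),t,\lambda)-v_n(x\wedge x',\sigma_{-n}(t_{-n}),t,\lambda)
\]
is increasing. At each $t_{-n}$, it is at most the gain from replacing $x$ by $x\vee x'$ at any larger $(\sigma_{-n},t_n,\lambda)$. By (iii), as in Proposition~\ref{preserve}(b), the evaluation (\ref{interim}) satisfies (\ref{Cv}) with $y=(\sigma_{-n},t_n,\lambda)$, where $\sigma_{-n}$ ranges over monotone strategies. The evaluation is also continuous in $a_n$.

Suppose $y\leq y'$, $x$ is optimal at $y'$, and $x'$ is optimal at $y$. By (\ref{Cv}), $x\vee x'$ is optimal at $y'$ and $x\wedge x'$ is optimal at $y$. So best replies form nonempty compact sublattices, whose largest and smallest elements increase in $y$.

The largest best replies define an increasing map $\bar b_\lambda$ of the complete lattice of monotone profiles into itself. The map also increases in $\lambda$. By Tarski's theorem \cite{Ta}, its largest fixed point is $\sup\{\sigma:\sigma\leq\bar b_\lambda(\sigma)\}$, and this increases in $\lambda$. Every monotone pure equilibrium satisfies $\sigma\leq\bar b_\lambda(\sigma)$, so this fixed point is the largest one. The smallest is obtained in the same way.\qed

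\noindent{\bf Proof of Proposition~\ref{collapse}: }If $I$ is an expectation, Theorem~\ref{finite} applies with $\Omega$ a singleton.

For the converse, take any acts $X,Y,G$. Let $\tau\in\{1,\dots,k\}$ enumerate the level sets of $(X,Y,G)$ so that $G$ increases. Write $X_j,Y_j,G_j$ for the values on $\{\tau=j\}$. Let $a\in\{0,1\}$ and $b\in\{2,\dots,2k+1\}$, and set
\[
u_1(a,2j)=X_j+aG_j,\qquad u_1(a,2j+1)=Y_j+aG_j,\qquad u_2=2b(2\tau+a)-b^2 .
\]
These payoffs are supermodular, and player 2's unique best reply is $b=2\tau+a$. So existence of a pure equilibrium means that
\[
I(X+G)>I(X)\quad\Longrightarrow\quad I(Y+G)\geq I(Y).
\]
Taking $X=r$, $Y=r+c$, and $G=Z-r$ with $r<I(Z)$ gives $I(Z+c)\geq I(Z)+c$ in the limit. As in Lemma~\ref{test}, translation invariance follows. Adding constants to $G$ then gives
\[
I(Y+G)-I(Y)\geq I(X+G)-I(X)
\]
for all $X,Y,G$. Exchanging $X$ and $Y$ gives equality, and taking $Y=0$ shows that $I$ is additive. A monotone additive functional that preserves constants is integration against the finitely additive probability $B\mapsto I(\one_B)$.\qed

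\noindent{\bf Proof of Theorem~\ref{continuum}: }An increasing function of one real variable preserves maxima and minima. So for monotone $\sigma_{-n}$, the payoff $u_n(a_n,\sigma_{-n}(t_{-n}),t,\omega)$ is supermodular in $(a_n,t,\omega)$. The conditional densities $q_n(t_{-n},\omega|t_n)$ satisfy (\ref{Cq}) with $y=t_n$, since both sides have the same normalizing constants. By Proposition~\ref{preserve}(a), $V_n$ has increasing differences in $(a_n,t_n)$. It is continuous in $t_n$ by dominated convergence.

As in Athey \cite{A01}, describe monotone strategies by cutoffs. Label $A_n=\{0,\dots,k\}$. To cutoffs $0\leq c_1\leq\dots\leq c_k\leq1$, associate the strategy $\sigma_n(t_n)=\#\{j:c_j\leq t_n\}$. Consider the auxiliary game in which each player chooses cutoffs and receives
\begin{multline*}
\int_0^1V_n(\sigma_n(t_n),t_n;\sigma_{-n})\,dt_n=\int_0^1V_n(0,t_n;\sigma_{-n})\,dt_n\\
+\sum_{j=1}^k\int_{c_j}^1\big[V_n(j,t_n;\sigma_{-n})-V_n(j-1,t_n;\sigma_{-n})\big]\,dt_n .
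\end{multline*}
The bracketed terms increase in $t_n$, so this payoff is concave in the player's own cutoffs. When cutoffs converge, strategies converge almost everywhere. Since $u_n$ is bounded and $m_n$ is carried by finite values of $\theta$, dominated convergence makes the payoff jointly continuous. The cutoff sets are compact and convex, so Kakutani's theorem gives an equilibrium $\sigma$ of the auxiliary game.

By increasing differences, the largest pointwise best reply to $\sigma_{-n}$ is monotone. It therefore agrees almost everywhere with a cutoff strategy. Hence $\sigma_n(t_n)$ is optimal for almost every $t_n$. The step function $\sigma_n$ is right-continuous and $V_n$ is continuous in $t_n$, so optimality holds at every $t_n<1$. Redefining $\sigma_n(1)$ as the left limit makes it optimal at $t_n=1$ as well. This preserves monotonicity and changes no opponent's evaluation.\qed

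\end{document}
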